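# EDGEWORTH EXPANSION FOR THE KERNEL DENSITY ESTIMATOR UNDER A LOCAL MASS CONDITION ALONE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Known Edgeworth expansions for a kernel density estimator rest on a regular density or on a condition of Cramér type. We assume only that the distribution of the i.i.d. sample has a local dimension $\gamma>0$ at the point of estimation, so it may be singular or discrete. The kernel is radial, decays at least exponentially, and is smooth, nonzero and not flat at its centre. Let the bandwidth be $cn^{-a}$ with $0<a<1/\gamma$, and put $N=n^{1-a\gamma}$. Let $\Lambda$ be the set of powers in the Taylor series of the kernel, and $k_*$ the least positive one. For every $c\in[1,2]$, the standardized estimator has an expansion with remainder $O(N^{-\theta})$ whenever $\theta<\frac12+\frac{k_*}{\gamma}$. For $c$ outside a set of polynomially small measure, this holds whenever $\theta<\sum_{k\in\Lambda}(\frac12+\frac k\gamma)$. In particular the Gaussian kernel admits expansions of every order at most bandwidths. The first exponent is optimal for every kernel considered, and the second is optimal for every polynomial kernel. We also treat Studentization, the bootstrap and rounded data.

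*Key Words and Phrases:* Kernel estimator, Edgeworth expansion, Cramér condition, Local dimension, Rounded data, Diophantine approximation.

## 1. Introduction

Let $X_1,\dots,X_n$ be i.i.d. observations in a metric space, and let $R_i$ be the distance from $X_i$ to a fixed point $x_0$. We study the kernel estimator

$$\hat f_n(x_0)=\frac1{nh^\gamma}\sum_{i=1}^nK\Big(\frac{R_i}{h}\Big),\qquad h=cn^{-a}.$$

On the real line with $\gamma=1$, this is the estimator of Rosenblatt (1956) and Parzen (1962) with a symmetric kernel. The factor $h^{-\gamma}$ disappears on standardizing, so $\gamma$ need not be known.

Hall (1991) established Edgeworth expansions for this estimator. They underlie the theory of coverage accuracy in Hall (1992a) and Calonico, Cattaneo and Farrell (2018). There the necessary Cramér-type bound comes from a regular positive density near $x_0$. Umeno and Maesono (2013) separated the requirement into two parts. Their condition (4) bounds the probability of the window from below. Their condition (5) bounds an oscillatory integral over the window, which they examine for the Epanechnikov kernel.

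This raises the question whether information on mass alone is enough. The question matters for rounded data, for singular distributions and for the empirical distribution used by the bootstrap, none of which has a density. For first-order theory of kernel statistics under singular distributions, see Kankanala and Zinde-Walsh (2024).

A lower bound on mass cannot suffice, since an isolated atom at $x_0$ makes the estimator binomial. We show that a crude two-sided bound does suffice, and we determine the accuracy that it guarantees. The answer depends on which powers occur in the Taylor series of $K$ at zero. For the Gaussian and cosine kernels, expansions of every order hold at most bandwidths. For the Epanechnikov kernel and other polynomial kernels there is a finite limit, and we find its exponent exactly.

For ordinary and weighted sums, it is known that generic Diophantine properties can replace Cramér's condition. See Angst and Poly (2017), Bobkov (2019), Dolgopyat and Fernando (2023), and the uniform expansion of Song (2018). In the generic results the atoms or weights are free parameters. Here they are arbitrary, and only the scalar $c$ is free. Our main tool is the non-divergence estimate of Kleinbock and Margulis (1998). We bound characteristic functions through distances to the integers, as in Halász (1977). The obstruction excluded in the Studentized case is of the type studied by Aka et al. (2018).

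In Section 2 we state the expansions and their optimality. In Section 3 we compare the usual kernels. The proofs are in the Appendix.

## 2. Asymptotic expansion

The distribution of $X_1$ may depend on $n$. Put $F_n(\rho)=P(R_1\le\rho)$. Fix $\gamma>0$ and $0<a<b\le1/\gamma$, and let $h=cn^{-a}$ with $1\le c\le2$. Our only assumption on the distribution is the following.

**(M)** For every $s\in(0,b)$, we have $F_n(n^{-s})=n^{-\gamma s+o(1)}$.

A fixed distribution has *local dimension* $\gamma$ at $x_0$ if $\log P(R_1\le\rho)/\log\rho\to\gamma$ as $\rho\to0$. Then (M) holds with $b=1/\gamma$. This includes almost every point of any self-similar measure of positive dimension (Feng and Hu (2009)). Smaller values of $b$ allow for data recorded with resolution $n^{-b}$.

For the kernel we assume the following.

**(K)** $K$ is a Borel function on $[0,\infty)$ with $|K(u)|\le Ce^{-u/C}$, and it is infinitely differentiable on some interval $[0,u_0]$. Its Taylor series $\sum\alpha_ku^k$ at zero has $\alpha_0\neq0$, and $\alpha_k\ne0$ for some $k\ge1$.

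We call $K$ a *polynomial kernel* if it is a polynomial on $[0,1]$ and zero elsewhere. Let us define

$$\Lambda=\{k:\alpha_k\ne0\},\qquad k_*=\min(\Lambda\setminus\{0\}),\qquad \nu=1-a\gamma,$$

$$e_k=\frac\nu2+k(b-a),\qquad \theta_0=e_{k_*},\qquad \theta_1=\sum_{k\in\Lambda}e_k\le\infty. \tag{1}$$

The effective sample size is $N=n^\nu$. When $b=1/\gamma$, we have $n^{e_k}=N^{1/2+k/\gamma}$.

Put $Y_i=K(R_i/h)$. The standardized and Studentized estimators are

$$S_n=\frac{\sum(Y_i-EY_1)}{\{n\,Var(Y_1)\}^{1/2}},\qquad T_n=\frac{\sum(Y_i-EY_1)}{\{\sum(Y_i-\bar Y)^2\}^{1/2}},$$

with $T_n=0$ if its denominator vanishes. Let $\lambda_j$ be the $j$-th cumulant of $S_n$. We write

$$G_r=\Phi+\phi\sum_{j=1}^rQ_j,\qquad \tilde G_r=\Phi+\phi\sum_{j=1}^r\tilde Q_j$$

for the usual formal Edgeworth expansions of the standardized and Studentized mean of the $Y_i$ (Hall (1992b), Chapter 2). The powers of $n$ are absorbed in the polynomials. Thus

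$$\begin{aligned}
Q_1(y)&=-\tfrac{\lambda_3}6(y^2-1),\\
Q_2(y)&=-\tfrac{\lambda_4}{24}(y^3-3y)-\tfrac{\lambda_3^2}{72}(y^5-10y^3+15y),\\
\tilde Q_1(y)&=\tfrac{\lambda_3}6(2y^2+1).
\end{aligned}$$

The errors are

$$\mathrm{Err}_r(c)=\sup_y|P(S_n\le y)-G_r(y)|,\qquad \widetilde{\mathrm{Err}}_r(c)=\sup_y|P(T_n\le y)-\tilde G_r(y)|.$$

The next lemma will take the place of Cramér's condition. For a discrete subgroup $\Gamma$ of $\mathbb R^m$, let $\operatorname{covol}\Gamma$ be its covolume in its linear span. We write $|E|$ for Lebesgue measure.

**LEMMA 2.1.** *Let $A(z)$ be an $m\times m$ matrix, invertible for all real $z$, whose entries are polynomials in $z$ of degree at most $D$. Suppose that $\sup_{1/2\le z\le1}\operatorname{covol}(A(z)\Gamma)\ge1$ for every nonzero subgroup $\Gamma$ of $\mathbb Z^m$. Then, for all $x>0$,*

$$\big|\{z\in[\tfrac12,1]:\ |A(z)p|<x\text{ for some }p\in\mathbb Z^m\setminus\{0\}\}\big|\le Cx^{\kappa},$$

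*where $C$ and $\kappa>0$ depend only on $m$ and $D$.*

PROOF. See Kleinbock and Margulis (1998), Theorem 5.2. Its remaining hypothesis holds for polynomials by their Lemma 3.1 and Proposition 3.2.

We first give the result that holds at every bandwidth.

**THEOREM 2.2.** *Assume (M) and (K). If $0<\theta<\theta_0$ and $(r+1)\nu/2>\theta$, then*

$$\sup_{1\le c\le2}\big\{\mathrm{Err}_r(c)+\widetilde{\mathrm{Err}}_r(c)\big\}=O(n^{-\theta}).$$

PROOF. See Appendix.

Our main theorem shows that, at most bandwidths, every power in the Taylor series adds to the accuracy.

**THEOREM 2.3.** *Assume (M) and (K). Let $0<\theta<\theta_1$ and $(r+1)\nu/2>\theta$. There are $\kappa>0$ and sets $E_n\subset[1,2]$ with $|E_n|=O(n^{-\kappa})$ such that*

$$\sup_{c\in[1,2]\setminus E_n}\mathrm{Err}_r(c)=O(n^{-\theta}). \tag{2}$$

*In particular, $\theta$ is arbitrary if the Taylor series of $K$ does not terminate. If the Taylor series of $t_1K+t_2K^2$ does not terminate for any $(t_1,t_2)\neq0$, the same conclusion holds for $\widetilde{\mathrm{Err}}_r$.*

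PROOF. See Appendix.

The last condition holds whenever $K$ is analytic and transcendental near zero, as the Gaussian and cosine kernels are. The next theorem shows that $\theta_0$ is optimal, and that $\theta_1$ is optimal for polynomial kernels.

**THEOREM 2.4.** *Assume (K) and fix $r$.*

*(a) Let $K$ be a polynomial kernel. Suppose that (M) holds and that $(n^bR_1)^k$ is an integer for every $k\in\Lambda$. Then*

$$\inf_{1\le c\le2}\mathrm{Err}_r(c)\ge n^{-\theta_1-o(1)}. \tag{3}$$

*(b) Let $K$ be a polynomial kernel and $b=1/\gamma$. There is a fixed distribution on $\mathbb R$, with local dimension $\gamma$ at $x_0$, for which (3) holds along a subsequence.*

*(c) Let $b=1/\gamma$. For every $K$ there is a fixed distribution on $\mathbb R$, with local dimension $\gamma$ at $x_0$, for which $\mathrm{Err}_r(1)\ge n^{-\theta_0-o(1)}$ along a subsequence.*

*In (a) and (b), the bound remains true with any continuous function in place of $G_r$.*

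PROOF. See Appendix.

By (c), the exceptional set in Theorem 2.3 cannot be removed, even for the Gaussian kernel.

Unlike Cramér's condition, (M) is inherited by the empirical distribution. Let $T_n^*$ be the Studentized estimator for a sample of size $n$ from the empirical distribution, and let $P^*$ denote probability given the data.

**COROLLARY 2.5.** *Assume (M) and (K). Almost surely the empirical distributions satisfy (M), so Theorems 2.2 and 2.3 apply to them. For fixed $c$ and $0<\theta<\min(\nu,\theta_0)$,*

$$\sup_y|P^*(T_n^*\le y)-P(T_n\le y)|=O(n^{-\theta})\quad\text{almost surely}.$$

PROOF. See Appendix.

Since $\theta_0>\nu/2$, this error is always $o(N^{-1/2})$. The method also covers a regression in which both variables may be discrete.

**COROLLARY 2.6.** *Let $(X_i,W_i)$ be i.i.d. with $W_i\in\{0,1\}$. Suppose that $\rho\mapsto P(R_1\le\rho,W_1=w)$ satisfies (M) for $w=0,1$, and that $K\ge0$ satisfies (K). Let $\mu_y$ and $\sigma_y^2$ be the mean and variance of $Y_1(W_1-y)$, and let $G_r^{y}$ be the expansion $G_r$ formed from this variable. Then*

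$$\sup_y\Big|P\Big(\frac{\sum Y_iW_i}{\sum Y_i}\le y\Big)-G_r^y\Big(-\frac{\sqrt n\,\mu_y}{\sigma_y}\Big)\Big|$$

*obeys the bounds given for $\mathrm{Err}_r(c)$ in Theorems 2.2 and 2.3.*

PROOF. See Appendix.

## 3. Comparison of kernels

Take the bandwidth $h=cn^{-1/4}$ of Umeno and Maesono (2013), and suppose only that $P(|X_1-x_0|\le\rho)=\rho^{1+o(1)}$. Then $e_k=\frac38+\frac34k$. Table 1 lists the exponents given by (1).

**Table 1.** Exponents of $n^{-1}$ in the remainder for $S_n$ ($\gamma=b=1$, $a=1/4$)

| Kernel | $\Lambda$ | Every $c$ ($\theta_0$) | Most $c$ ($\theta_1$) |
|---|---|---|---|
| Triangular | 0, 1 | 9/8 | 3/2 |
| Epanechnikov | 0, 2 | 15/8 | 9/4 |
| Biweight | 0, 2, 4 | 15/8 | 45/8 |
| Triweight | 0, 2, 4, 6 | 15/8 | 21/2 |
| Tricube | 0, 3, 6, 9 | 21/8 | 15 |
| Cosine, Gaussian | 0, 2, 4, … | 15/8 | $\infty$ |

All entries exceed $3/4$. For these kernels, therefore, the two-term expansion of $S_n$ has remainder $o(n^{-3/4})$ at every $c$, with no density and no oscillation condition. In general $\theta_1>\nu$, so under (M) and (K) the two-term expansion has remainder $o(1/N)$ at most bandwidths.

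The lower bound (3) is attained by ordinary data. Take observations in $\mathbb R^d$ whose density is bounded away from zero and infinity near $x_0$. Round them to the grid $x_0+\Delta\mathbb Z^d$, where $\Delta=n^{-b}$ and $a<b\le1/d$. Then (M) holds with $\gamma=d$, and $(R_1/\Delta)^2$ is an integer. Let $K$ be an even polynomial kernel satisfying (K), let $r$ be large, and fix $\varepsilon>0$. By Theorems 2.3 and 2.4(a), for most $c$ the error $\mathrm{Err}_r(c)$ is within a factor $n^{\varepsilon}$ of

$$\prod_{k\in\Lambda}\frac{(\Delta/h)^k}{\sqrt{nh^d}}.$$

This equals $(nh^d)^{-1}(\Delta/h)^2$ for the Epanechnikov kernel and $(nh^d)^{-3/2}(\Delta/h)^6$ for the biweight. With the Gaussian kernel, the same data admit expansions of every order at most bandwidths.

The sets $E_n$ depend on the distribution. The results therefore apply to a constant $c$ drawn uniformly and independently of the sample, but they do not cover data-driven bandwidths. We make no claim of optimality for $T_n$.

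## 4. Appendix

All estimates are for large $n$ and are uniform over the values of $c$ under consideration. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. We write $\|x\|$ for the distance from $x$ to the nearest integer.

Let $\xi$ be $Y_1$ or $(Y_1,Y_1^2)$. Splitting at $R_1=n^{-s}$ with $s<a$ close to $a$, and using (M) and the decay of $K$, we get

$$|\xi|\le C,\qquad nE|\xi|\le n^{\nu+o(1)},\qquad P(|\xi|\le e^{-\log^2n})\ge\tfrac12. \tag{4}$$

Put $L(t)=nE\|t\cdot\xi\|^2$. For $\theta>0$, we call $\xi$ *non-resonant up to $\theta$* if, for every $\varepsilon>0$ and all large $n$,

$$L(t)\ge\log^2n\qquad\text{whenever } n^{\varepsilon-\nu/2}\le|t|\le n^{\theta-\nu/2}.$$

The first lemma is a version of the classical smoothing argument.

**LEMMA 4.1.** *Let $\xi$ be any random vector in $\mathbb R$ or $\mathbb R^2$ which satisfies (4) and is non-resonant up to $\theta'$. Then the eigenvalues of $n\,Cov(\xi)$ are $n^{\nu+o(1)}$.*

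*Let $Z$ be the sum of $n$ independent copies of $\xi$, affinely normalized to have mean zero and identity covariance. Let $\Psi_r$ be its Edgeworth signed measure with $r$ correction terms. If $0<\theta<\min\{\theta',(r+1)\nu/2\}$, then for all Borel sets $B$,*

$$|P(Z\in B)-\Psi_r(B)|\le Cn^{-\theta}+C\int_{\partial_nB}e^{-|x|^2/4}dx, \tag{5}$$

*where $\partial_nB$ is the set of points within $2n^{-\theta}$ of both $B$ and its complement.*

PROOF. Let $\varphi(t)=Ee^{2\pi it\cdot\xi}$, and let $\xi'$ be an independent copy of $\xi$. Then

$$1-|\varphi(t)|^2=E\{1-\cos2\pi t\cdot(\xi-\xi')\}.$$

We use $8\|x\|^2\le1-\cos2\pi x\le2\pi^2x^2$. For the lower bound, we restrict to the event $|\xi'|\le e^{-\log^2n}$. For $|t|\le n^{\theta'}$ this gives

$$2L(t)-1\le n(1-|\varphi(t)|^2)\le4\pi^2n\,Var(t\cdot\xi).$$

Taking $|t|=n^{\varepsilon-\nu/2}$ bounds the eigenvalues from below, and (4) bounds them from above. Moreover $|\varphi(t)|^n\le e^{1/2-L(t)}$. Fix $\theta''\in(\theta,\theta')$. It follows that $Ee^{i\omega\cdot Z}$ is negligible for $n^{\nu/8}\le|\omega|\le n^{\theta''}$.

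The summands of $Z$ are bounded by $n^{-\nu/2+o(1)}$, and their second moments have bounded sum. Hence the Lyapunov ratios and cumulants of order $j$ are at most $n^{-(j-2)\nu/2+o(1)}$ in absolute value. In particular, the density of $\Psi_r$ is bounded by $Ce^{-|x|^2/4}$, and $\hat\Psi_r$ is negligible for $|\omega|\ge n^{\nu/8}$. For $|\omega|\le n^{\nu/8}$, the usual Taylor expansion of the logarithm of the characteristic function (Bhattacharya and Ranga Rao (1976), Section 9) gives

$$|Ee^{i\omega\cdot Z}-\hat\Psi_r(\omega)|\le n^{-(r+1)\nu/2+o(1)}(1+|\omega|)^{3r+3}e^{-|\omega|^2/4}.$$

Take an independent vector with a Schwartz density whose Fourier transform is supported in the unit ball, and let $Z'$ be $n^{-\theta''}$ times this vector. By Fourier inversion, the densities of $Z+Z'$ and of $\Psi_r*\mathrm{law}(Z')$ differ by at most $n^{-(r+1)\nu/2+o(1)}$. Both measures have negligible variation outside the ball of radius $2\log^2n$; for the first this is Bernstein's inequality. Their total variation distance is therefore $O(n^{-\theta})$.

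Let $B^+$ be the $n^{-\theta}$-neighbourhood of $B$. Since $P(|Z'|\ge n^{-\theta})$ is negligible,

$$P(Z\in B)\le\int P(x+Z'\in B^+)\,\Psi_r(dx)+O(n^{-\theta}).$$

Outside $\partial_nB$, the integrand differs negligibly from the indicator of $B$. This proves one half of (5). Applying it to the complement of $B$ proves the other. ∎

The main work is in the following lemma.

**LEMMA 4.2.** *Assume (M) and (K).*

*(a) If $\theta<\theta_0$, then $(Y_1,Y_1^2)$, and hence $Y_1$, is non-resonant up to $\theta$, uniformly in $c\in[1,2]$.*

*(b) If $\theta<\theta_1$, then $Y_1$ is non-resonant up to $\theta$, uniformly in $c$ outside a set of measure $O(n^{-\kappa})$, for some $\kappa>0$.*

*(c) Under the last condition of Theorem 2.3, statement (b) holds for $(Y_1,Y_1^2)$ and every $\theta$.*

PROOF. We may assume $\theta>\nu/2$. Put $t_n=n^{\theta-\nu/2}$, $z=1/c\in[\frac12,1]$ and $U=n^aR_1$. Then $\xi=g(Uz)$, where $g$ is $K$ or $(K,K^2)$. Let $g_k$ be the Taylor coefficients of $g$, and let $g^{D}$ be its Taylor polynomial of degree $D$.

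*Step 1. Reduction to finitely many radii.* Choose $b>s_1>\dots>s_m>a$ with constant step $\varepsilon$, and an integer $D$ with $(s_m-a)D\ge\theta+1$. Put

$$I_j=(n^{a-s_j-\varepsilon/2},\,n^{a-s_j}],\qquad \delta_j=n^{\varepsilon-(1-\gamma s_j)/2}.$$

Then $\delta_1>\dots>\delta_m\ge n^{-\nu/2}$. By (M), $nP(U\in I_j)=n^{1-\gamma s_j+o(1)}$. Any points $u_j\in I_j$ satisfy

$$n^{\varepsilon/2}\le u_{j+1}/u_j\le n^{3\varepsilon/2}.$$

Draw $u_1,\dots,u_m$ independently, with $u_j$ distributed as $U$ given $U\in I_j$. This law does not depend on $z$. Suppose that $|t|\le t_n$ and $L(t)<\log^2n$. By Markov's inequality,

$$P(\|t\cdot g(u_jz)\|>\delta_j/2)\le n^{-2\varepsilon+o(1)}.$$

Replacing $g$ by $g^D$ changes $t\cdot g(u_jz)$ by $O(1/n)$. Hence, with probability at least $\frac12$, there is $p\in\mathbb Z^m$ such that

$$|t\cdot g^D(u_jz)-p_j|\le\delta_j\qquad(1\le j\le m). \tag{6}$$

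Let $\mathcal Z$ be the set of $z$ for which $L(t)<\log^2n$ for some $1\le|t|\le t_n$. It is measurable because $L$ is continuous in $t$. Let $\mathcal Z(u)$ be the set of $z$ for which (6) has a solution $(t,p)$ with $1\le|t|\le t_n$. By Fubini's theorem,

$$|\mathcal Z|\le2\sup_{u\in I_1\times\dots\times I_m}|\mathcal Z(u)|. \tag{7}$$

Part (a) will cover the frequencies $|t|\le1$. For (b) and (c) it is therefore enough to bound the right side of (7). From now on $u$ is fixed, and all estimates are uniform in $u$.

*Step 2. Parameters for (a) and (b), and a gap property.* For (a), put $D_0=2k_*$. For (b), choose $D_0$ so that $\sum_{k\in\Lambda_0}e_k>\theta$, where $\Lambda_0=\Lambda\cap[0,D_0]$. Then choose, in this order:

1. a small $\eta>0$, and put $\mu=\gamma\eta/9$;
2. $0<\zeta\le\eta$ with $D_0\zeta<\mu$, and put $s_1=b-\eta$, $s_m=a+\zeta$;
3. $D\ge D_0$ with $\zeta D\ge\theta+1$;
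4. $m>D$ so large that the step $\varepsilon$ is small in terms of all previous choices.

In Steps 2 to 4, the constant in an exponent $O(\varepsilon)$ may depend on $D$ but not on $m$. Multiplicative constants may depend on $m$. Since $b\le1/\gamma$, we have

$$\delta_1\le n^{-3\mu},\quad u_m^{-D_0}\le n^{\mu},\quad \delta_m=n^{-\nu/2+\gamma\zeta/2+\varepsilon},\quad u_{D+1}\le n^{a-b+\eta+D\varepsilon}. \tag{8}$$

Let $\mathcal P(x)=\sum_{k\le D}\beta_kx^k$ and $D<j\le m$. The $D+1$ nodes $u_i/u_j$, $j-D\le i\le j$, lie in $(0,1]$ and are at least $n^{-3D\varepsilon/2}$ apart. Lagrange interpolation gives

$$\max_k|\beta_k|u_j^k\le n^{2D^2\varepsilon}\max_{j-D\le i\le j}|\mathcal P(u_i)|. \tag{9}$$

This implies the following *gap property*.

> If $\sum_k|\beta_k|u_{D+1}^k\le\frac12$, and $p\in\mathbb Z^m$ satisfies $|\mathcal P(u_j)-p_j|\le n^{-\mu}$ for all $j$, then $p=0$.

Indeed, the first hypothesis gives $p_1=\dots=p_{D+1}=0$. Suppose $p_1=\dots=p_j=0$ with $D<j<m$. Then (9) gives $|\mathcal P(u_{j+1})|\le n^{-\mu+O(\varepsilon)}<\frac12$, and so $p_{j+1}=0$.

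*Step 3. Proof of (a).* Suppose that $|t|\le t_n$ and $L(t)<\log^2n$. By Step 1, (6) holds for some $u$ and $p$. Put $\mathcal P(x)=t\cdot g^D(xz)-p_1$. Its nonconstant terms have degree at least $k_*$ and coefficients $O(t_n)$.

Since $\theta-\nu/2<k_*(b-a)$, (8) gives $t_nu_{D+1}^{k_*}\to0$ when $\eta$ is small. As $|\mathcal P(u_1)|\le\delta_1$, the constant term of $\mathcal P$ also tends to zero. The gap property now gives $p_j=p_1$ for all $j$. Thus $|\mathcal P(u_j)|\le\delta_j$, and (9) with $j=m$ yields

$$|t\cdot g_k|\le n^{O(\varepsilon)}\delta_mu_m^{-k}\qquad(k=k_*,\,2k_*).$$

Write $K^2=2\alpha_0K-\alpha_0^2+(K-\alpha_0)^2$. This shows that $\det(g_{k_*},g_{2k_*})=\alpha_{k_*}^3\ne0$. Consequently

$$|t|\le n^{-\nu/2+(\gamma/2+2k_*)\zeta+O(\varepsilon)}.$$

We can take $\zeta$, and then $\varepsilon$, arbitrarily small. This proves (a).

*Step 4. Proof of (b).* Now $g=K$. Let $\Omega=\operatorname{diag}(\delta_1^{-1},\dots,\delta_m^{-1})$, and define vectors in $\mathbb R^m$ by

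$$w_k=\delta_m\Omega\big((u_j/u_m)^k\big)_{j\le m},$$

$$v(z)=\delta_m\Omega\big(g^D(u_jz)\big)_{j\le m}=\sum_{k\le D}\alpha_ku_m^kz^kw_k.$$

For $z\in[\frac12,1]$ we have $|\alpha_0|/2\le|v(z)|\le C$. By (9) with $j=m$, there is $C_1$, independent of $m$, such that for all real $q_k$,

$$\Big|\sum_{k\le D}q_kw_k\Big|\ge n^{-C_1\varepsilon}\max_k|q_k|. \tag{10}$$

Put $\tau=\delta_m/t_n$, so that $n^{-\theta}\le\tau\le1$. Define

$$B(z)=(|v(z)|^2+\tau)I-v(z)v(z)^{\top},\qquad A(z)=n^{-\varepsilon/m}B(z)\Omega.$$

The matrix $B(z)$ multiplies $v(z)$ by $\tau$, and its orthogonal complement by $|v(z)|^2+\tau$. Hence $A(z)$ is always invertible, and its entries are polynomials of degree at most $2D$.

Let $z\in\mathcal Z(u)$, with solution $(t,p)$. Then $p\ne0$, because $|t|\ge1$ and $\alpha_0\neq0$. Also $\Omega p=(t/\delta_m)v(z)+O(1)$, and so $|A(z)p|\le Cn^{-\varepsilon/m}$. Thus Lemma 2.1 and (7) prove (b) once the covolume hypothesis is verified.

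Suppose that this hypothesis fails for a subgroup $\Gamma$ of rank $d\ge1$. Let $V$ be the span of $\Omega\Gamma$, and put $M=\operatorname{covol}(\Omega\Gamma)$. Nonzero subgroups of $\mathbb Z^m$ have covolume at least one, so $M\ge\delta_1^{-d}\ge n^{3\mu}$.

Let $\psi$ be the angle between $v=v(z)$ and $V$. Take an orthonormal basis of $V$ whose last $d-1$ vectors are orthogonal to $v$. Their images under $B(z)$, together with the image of the first vector, are mutually orthogonal. Therefore

$$\begin{aligned}
\operatorname{covol}(B(z)\Omega\Gamma)&=M(|v|^2+\tau)^{d-1}\big\{(|v|^2+\tau)^2\sin^2\psi+\tau^2\cos^2\psi\big\}^{1/2}\\
&\ge C^{-1}M\max\{\tau,\operatorname{dist}(v(z),V)\}.
\end{aligned}$$

By supposition, the left side is at most $n^\varepsilon$ for all $z\in[\frac12,1]$. The projection of $v(z)$ on $V^\perp$ is a polynomial in $z$ of degree at most $D$. Its coefficients are bounded by a constant times its supremum on $[\frac12,1]$. Using (8), we obtain

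$$n^{3\mu}\le M\le n^{\theta+2\varepsilon},\qquad \operatorname{dist}(w_k,V)\le\frac{n^{\mu+2\varepsilon}}M\quad(k\in\Lambda_0). \tag{11}$$

We show that this contradicts the gap property. Put $\sigma=n^{(C_1+1)\varepsilon}$ and, for $k\in\Lambda_0$,

$$N_k=\frac{(u_m/u_{D+1})^k}{2(D_0+1)\sigma\delta_m}\ \ge\ n^{e_k-(\gamma/2+2k)\eta-O(\varepsilon)}.$$

If $\eta$ and $\varepsilon$ are small, then every $N_k\ge1$ and $\prod_kN_k\ge n^{\theta+2\varepsilon}\ge M$. It follows that $\prod_k\min(N_k,M)\ge M$.

Let $\Pi_V$ be the orthogonal projection on $V$. Consider the symmetric convex body

$$\Big\{(q,x)\in\mathbb R^{\Lambda_0}\times V:\ |q_k|\le\min(N_k,M),\ \ \Big|x-\sigma\Pi_V\sum_kq_kw_k\Big|\le2m\Big\}.$$

Its volume exceeds $2^{\#\Lambda_0+d}M$, and the lattice $\mathbb Z^{\Lambda_0}\times\Omega\Gamma$ has covolume $M$. By Minkowski's theorem, the body contains a nonzero lattice point $(q,\Omega p)$. By (11),

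$$\Big|\Omega p-\sigma\sum_kq_kw_k\Big|\le2m+\frac{\sigma n^{\mu+2\varepsilon}}M\sum_k|q_k|. \tag{12}$$

Since $|q_k|\le M$, the right side is at most $n^{2\mu}$.

Let $\mathcal P(x)=\sigma\delta_m\sum_kq_k(x/u_m)^k$. Then (12) gives $|\mathcal P(u_j)-p_j|\le\delta_jn^{2\mu}\le n^{-\mu}$. The bounds $|q_k|\le N_k$ give the first hypothesis of the gap property. Hence $p=0$.

Now (10), (12) and $M\ge n^{3\mu}$ give

$$n^\varepsilon\max_k|q_k|\le2m+o(1)\max_k|q_k|.$$

The $q_k$ are integers, so $q=0$. This contradicts the choice of a nonzero lattice point, and (b) is proved.

*Step 5. Proof of (c).* Now $g=(K,K^2)$. Fix an integer $J\ge2$ with $J\nu/4>2\theta$, and put $m=2J$.

By hypothesis, every tail of the sequence $(g_k)$ spans $\mathbb R^2$. Choose $k_1<\dots<k_m$ so that each pair $g_{k_{2i-1}},g_{k_{2i}}$ is a basis. Consider the $m\times m$ matrix whose $j$-th row is

$$(z_1^{k_j}g_{k_j},\dots,z_J^{k_j}g_{k_j}).$$

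Expand its determinant along the pairs of columns. The monomial $\prod_iz_i^{k_{2i-1}+k_{2i}}$ arises from just one partition of the rows, and its coefficient is nonzero. We can therefore fix $z_1,\dots,z_J\in[\frac12,1]$ at which the determinant does not vanish.

The Taylor series in $x$ of the $m$ components of $g(xz_1),\dots,g(xz_J)$ are then linearly independent. By Gaussian elimination, a fixed invertible linear map turns them into series with leading terms $x^{l_1},\dots,x^{l_m}$, where $l_1<\dots<l_m$.

Apply Step 1 with $s_j=a+(m+1-j)\varepsilon$ for a small $\varepsilon$, and with $D\ge\max\{l_m,k_*,(\theta+1)/\varepsilon\}$. In this step the constants in $O(\varepsilon)$ may depend on $J$ but not on $D$. For small $\varepsilon$, all the $\delta_j$ are at most $\delta=n^{-\nu/4}$.

Let $v(z)$ be the $m\times2$ matrix with rows $g^D(u_jz)$. Its entries are bounded. We need two further facts.

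(i) The square matrix $(v(z_1),\dots,v(z_J))$ has least singular value at least $n^{-O(\varepsilon)}$. Indeed, after the linear map above its entries are $u_j^{l_i}(1+o(1))$. Since $u_{j+1}/u_j\to\infty$, the term $\prod_ju_j^{l_{m+1-j}}$ dominates all other terms of the determinant.

(ii) For $z\in[\frac12,1]$, we have $H(z):=\det(v(z)^\top v(z))\ge n^{-O(\varepsilon)}$. Indeed, the minor formed by the last two rows of $v(z)$ is $\alpha_0^2\alpha_{k_*}(u_mz)^{k_*}(1+o(1))$.

Let $\Pi(z)$ be the orthogonal projection on the column space $\mathcal C(z)$ of $v(z)$. Put $\tau=\delta/t_n\ge n^{-\theta}$ and

$$B(z)=H(z)(I-\Pi(z))+\tau I,\qquad A(z)=n^{-\varepsilon}\delta^{-1}B(z).$$

Since $H\Pi=v\operatorname{adj}(v^\top v)v^\top$, the matrix $B(z)$ is polynomial in $z$. By continuity, $B(z)\ge\tau I$ for all real $z$.

If $z\in\mathcal Z(u)$ with solution $(t,p)$, then $p=v(z)t+O(\delta)$. Hence $p\ne0$ by (ii), and $|A(z)p|\le Cn^{-\varepsilon}$. It remains to verify the covolume hypothesis of Lemma 2.1. Let $\Gamma\subset\mathbb Z^m$ have rank $d$ and span $V$.

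Suppose first that $d\ge J$. The space $V\cap\mathcal C(z)^\perp$ has dimension at least $d-2$. So at least $d-2$ singular values of the restriction of $B(z)$ to $V$ are at least $H(z)$, and all are at least $\tau$. For small $\varepsilon$,

$$\operatorname{covol}(A(z)\Gamma)\ge n^{J\nu/4-2\theta-O(\varepsilon)}\ge1.$$

Suppose next that $d<J$. For each $i\le J$, take a unit vector $x_i\in V$ whose distance $\rho_i$ to $\mathcal C(z_i)$ is least. These $J$ vectors satisfy a relation $\sum b_ix_i=0$ with $\max|b_i|=1$. Thus

$$\Big|\sum_ib_i\Pi(z_i)x_i\Big|\le J\max_i\rho_i.$$

If all $\rho_i\le\frac12$, then $\Pi(z_i)x_i=v(z_i)y_i$ with $|y_i|\ge1/C$. By (i), the left side is then at least $n^{-O(\varepsilon)}$. So in every case some $\rho_i$ is at least $n^{-O(\varepsilon)}$. For this $i$ and all $x\in V$, we have $|B(z_i)x|\ge H(z_i)\rho_i|x|$. Hence

$$\operatorname{covol}(A(z_i)\Gamma)\ge n^{d(\nu/4-O(\varepsilon))}\ge1.$$

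Lemma 2.1 and (7) complete the proof. ∎

**Proof of Theorems 2.2 and 2.3**

Choose $\theta'>\theta$ below the relevant threshold, and apply Lemma 4.2 with $\theta'$. For $S_n$, apply (5) to half-lines.

For $T_n$, take $\xi=(Y_1,Y_1^2)$ and normalize so that the first coordinate of $Z$ is $S_n$. Since $(Y_1-EY_1)^2$ is an affine function of $\xi$, we have $T_n=\mathcal T(Z)$, where

$$\mathcal T(x)=x_1\Big(1+\beta\cdot x-\frac{x_1^2}n\Big)^{-1/2},\qquad |\beta|^2=\frac{Var\{(Y_1-EY_1)^2\}}{n\{Var(Y_1)\}^2}\le n^{-\nu+o(1)}.$$

The event $|Z|>\log^2n$ has negligible probability. On the disc $|x|\le\log^2n$, we have $\nabla\mathcal T=(1,0)+o(1)$.

Let $B$ be the part of this disc where $\mathcal T\le y$. At distance more than one from the boundary of the disc, $\partial_nB$ lies in the set where $|\mathcal T-y|\le Cn^{-\theta}$. This set meets each line $x_2=\text{const}$ in length $O(n^{-\theta})$. Hence (5) gives

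$$P(T_n\le y)=\Psi_r(B)+O(n^{-\theta})$$

uniformly in $y$.

Finally, change variables from $(x_1,x_2)$ to $(\mathcal T(x),x_2)$. Expand the transformed density in $\beta$, $1/n$ and the cumulants of $Z$. Give weight $1$ to $\beta$, weight $2$ to $1/n$, and weight $j-2$ to a cumulant of order $j$. On the disc, the remainder after the terms of weight at most $r$ is at most $n^{-(r+1)\nu/2+o(1)}$. The retained terms are polynomials times a Gaussian density, so the restriction to the disc can be removed at negligible cost. Integrating them is the algebraic construction of $\tilde G_r(y)$ in Bhattacharya and Ghosh (1978). This proves the assertions for $T_n$. ∎

**Proof of Theorem 2.4**

Put $\Delta=n^{-b}$.

(a) We have

$$\sum_iY_i=\sum_{k\in\Lambda}\alpha_k(\Delta/h)^kM_k,\qquad M_k=\sum_i(R_i/\Delta)^k\,1\{R_i\le h\}.$$

Each $M_k$ is an integer, and

$$Var(M_k)\le nF_n(h)(h/\Delta)^{2k}\le n^{2e_k+o(1)}.$$

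By Chebyshev's inequality, the vector $(M_k)$ lies with probability at least $7/8$ in a box containing at most $n^{\theta_1+o(1)}$ integer points. So $S_n$ has an atom of mass at least $n^{-\theta_1-o(1)}$. The uniform distance from its distribution function to any continuous function is at least half this mass.

For (b) and (c), let $R^\circ$ have distribution function $\rho^\gamma$ on $[0,1]$. Choose $n_j$ increasing so fast that the intervals

$$\mathcal I_j=[n_j^{-b},\,n_j^{-a}\log^2n_j]$$

are disjoint subsets of $(0,1)$. We take $X_1=x_0+\chi(R^\circ)$. Here $\chi$ is the identity outside these intervals, and on $\mathcal I_j$ it will satisfy $\rho\le\chi(\rho)\le\rho\log^3n_j$. Then $\chi(\rho)=\rho^{1+o(1)}$, so the local dimension is $\gamma$.

Let $n=n_j$. The event $\mathcal A$ that all $R_i^\circ$ are at least $\Delta$ has probability $(1-1/n)^n\ge1/4$.

(b) On $\mathcal I_j$, put $\chi(\rho)=\Delta\lceil\rho/\Delta\rceil$. On $\mathcal A$, all the $M_k$ are integers. With probability at least $1/8$, the vector $(M_k)$ is therefore an integer point of the box used in (a). The same conclusion follows.

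(c) Let $h=n^{-a}$ and $w=\frac12|\alpha_{k_*}|(\Delta/h)^{k_*}$. For $\Delta\le\rho\le h/\log n$, Taylor's formula gives

$$|K(2\rho/h)-K(\rho/h)|\ge w.$$

Let $\chi(\rho)$ be the least point $x\in[\rho,2\rho]$ with $K(x/h)\in w\mathbb Z$. On the rest of $\mathcal I_j$, put $\chi(\rho)=h\log^2n$.

Observations with $R_i\ge h\log^2n$ contribute a negligible amount to $\sum Y_i$. On $\mathcal A$, this sum is thus within a negligible distance of $w\mathbb Z$. By Chebyshev's inequality, $P(\mathcal A,\ |S_n|\le3)\ge1/8$. The range $|S_n|\le3$ involves at most $n^{\nu/2+o(1)}/w=n^{\theta_0+o(1)}$ points of $w\mathbb Z$.

Hence the law of $S_n$ gives mass at least $n^{-\theta_0-o(1)}$ to some interval of negligible length. The derivative of $G_r$ is bounded, and the assertion follows. ∎

**Proof of Corollary 2.5**

For $s\in(0,b)$, the quantity $nF_n(n^{-s})$ grows like a positive power of $n$. By Chernoff's bound and the Borel–Cantelli lemma, the ratio of the empirical to the true probability of $\{R_1\le n^{-s}\}$ tends to one almost surely. This holds simultaneously for all rational $s$. By monotonicity, the empirical distributions satisfy (M) almost surely.

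Apply Theorem 2.2 with $r=1$ to both $T_n$ and $T_n^*$. It remains to compare $\lambda_3$ with its empirical version $\hat\lambda_3$. By (4) and Bernstein's inequality, almost surely

$$\sum_iY_i^j-nEY_1^j=O(n^{\nu/2+o(1)})\qquad(j=1,2,3).$$

Since $n\,Var(Y_1)=n^{\nu+o(1)}$, we get $|\hat\lambda_3-\lambda_3|\le n^{-\nu+o(1)}$. ∎

**Proof of Corollary 2.6**

The vector $\xi=(Y_1(1-W_1),\,Y_1W_1)$ satisfies (4), and $L(t_0,t_1)=L_0(t_0)+L_1(t_1)$. Here $L_w$ is the function $L$ for the scalar variable $K(R_1/h)$ after $R_1$ is replaced by $\infty$ on $\{W_1\ne w\}$, with $K(\infty)=0$.

Parts (a) and (b) of Lemma 4.2 apply to $L_0$ and $L_1$. Since $\max(|t_0|,|t_1|)\ge|t|/\sqrt2$, they also hold for $\xi$, outside the union of the two exceptional sets.

The event $\sum Y_i=0$ has negligible probability, because $K$ is positive near zero. Outside it, the event in the corollary is $\sum Y_i(W_i-y)\le0$, which says that $Z$ lies in a half-plane. The $\Psi_r$-measure of this half-plane is $G_r^y(-\sqrt n\,\mu_y/\sigma_y)$. The result follows from (5). ∎
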